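\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathds{1}}
\newcommand{\tH}{\tilde{H}}

\begin{document}

\title{Output Statistics of Random Binning:\\ A Short Proof of the Tsallis Divergence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kavian, Mojahedian, Yassaee, Mirmohseni and Aref determined the output statistics of random binning (OSRB) under the Tsallis divergence $T_\alpha$. For a discrete i.i.d.\ source and any real $\alpha>1$, the expected divergence tends to zero at rates below a conditional R\'enyi entropy and to infinity at rates above it. We prove both halves of this theorem by conditioning on the bin of one sequence and applying the triangle inequality once. The proof treats all real $\alpha>1$ together, expands no powers, and quotes no moment inequality for independent sums. For finite alphabets, the same argument gives the threshold for $\alpha\in(0,1)$ at positive rates and the achievability theorem for $D_\infty$. For $\alpha\in(1,\infty]$, it also gives the OSRB theorems for $\epsilon$-typical sequences with sufficiently small $\epsilon$, and the corresponding achievable rates for the wiretap channel.
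\end{abstract}

\section{Introduction}
\label{sec:intro}

Secrecy is commonly measured by how far a joint distribution lies from a product distribution, and the rates that can be kept secret depend on the measure chosen. For probability mass functions (pmfs) $p,q$ and $\alpha\in(0,1)\cup(1,\infty)$, let
\begin{align*}
Q_\alpha(p\parallel q)=\sum_x p(x)^\alpha q(x)^{1-\alpha}.
\end{align*}
The Tsallis and R\'enyi divergences are
\begin{align*}
T_\alpha(p\parallel q)=\frac{Q_\alpha(p\parallel q)-1}{\alpha-1},
\qquad
D_\alpha(p\parallel q)=\frac{\log Q_\alpha(p\parallel q)}{\alpha-1}.
\end{align*}
The limits of $D_\alpha$ at orders one and infinity are the KL divergence $D$ and $D_\infty(p\parallel q)=\log\max_x p(x)/q(x)$.

Random binning gives every source sequence $x^n$ an independent uniform label. At rates below $H(X|Z)$, the label of $X^n$ is nearly uniform and nearly independent of the side information $Z^n$ in total variation. The OSRB method of \cite{YAG} rests on this fact. The main theorem of Kavian et al.\ \cite[Theorem 1]{KMYMA} states that, under $T_\alpha$ with $\alpha>1$, the threshold moves to the conditional R\'enyi entropy $\tH_\alpha(X|Z)$.

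For $\alpha\le2$, achievability follows from Hayashi's short argument \cite{Hayashi}; see also \cite[Appendix A]{HT}. That argument needs the concavity of $t^{\alpha-1}$, which fails for $\alpha>2$. We know of two ways past this point.
\begin{itemize}
\item \emph{Expansion.} The proof in \cite{KMYMA} expands an integer power, sorts the terms by their pattern of coincidences, and merges them using Harris' inequality. A second argument handles the fractional part of $\alpha$. Pathegama and Barg \cite{PB} proceed similarly with Stirling numbers and H\"older's inequality.
\item \emph{Rosenthal's inequality for centered sums.} Li, Qiu and Zhang \cite{LQZ} treat $\alpha\ge2$ through its noncommutative version. For classical sources the scalar version \cite{Rosenthal} suffices, and together with Hayashi's argument it gives the shortest earlier route known to us. The difficulty then sits in the quoted inequality, whose usual proof combines symmetrization, Khintchine's inequality and a moment bound for non-negative sums. One must also control a variance term.
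\end{itemize}

Our proof uses neither. Let $L$ be the normalized mass of one bin and $W$ the normalized mass of a sequence drawn from the source. The theorem concerns $\E[L^\alpha]$, and the rate determines $\E[W^{\alpha-1}]$. Conditioning on the bin of one sequence gives
\begin{align*}
\E[W^{\alpha-1}]\le\E[L^\alpha]\le\E[(L+W)^{\alpha-1}].
\end{align*}
The left inequality is the converse. One use of the triangle inequality turns the right inequality into achievability.

The conditioning step is old. It is the size-bias identity for an independent sum, and it begins both Hayashi's argument and Rosenthal's proof of his bound for non-negative sums \cite{Rosenthal}. The idea of bounding the moment in terms of itself is also Rosenthal's. However, he splits the power of a sum at the cost of a constant factor, which here would show only that the divergence stays bounded. Our contribution is the step \eqref{eq:tangent}--\eqref{eq:absorb}, which avoids that loss. Sharper bounds for non-negative sums are known by other methods \cite{BBLM,Schechtman,Tropp}, so what we offer is the short proof, not a new kind of inequality. We do not recover the further results of \cite{PB} on limited independence or of \cite{LQZ} on quantum side information and exact exponents.

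Sections \ref{sec:prelim} and \ref{sec:entropy} fix the definitions. Section \ref{sec:osrb} begins with the complete proof of the main theorem, Theorem \ref{thm:main}, and then deduces the other OSRB theorems of \cite{KMYMA}. Section \ref{sec:app} treats the wiretap channel, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations and Definitions}
Alphabets are finite unless stated otherwise, and letters of zero marginal probability are deleted. Logarithms have base two, $[M]=\{1,\ldots,M\}$, and $p^U$ is a uniform pmf. For a random variable $V\ge0$, we write $\|V\|_\alpha=(\E[V^\alpha])^{1/\alpha}$.

\begin{definition}[Random binning]
A random binning is a map $\B:\mathcal X\to[M]$ whose values $\B(x)$ are independent and uniform, and independent of the source $(X,Z)\sim p(x,z)$. It induces the random pmf
\begin{align*}
P(b,z)=\sum_x p(x,z)\,\one\{\B(x)=b\}.
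\end{align*}
Binning at rate $R\ge0$ means binning $\mathcal X^n$ with $M=\lceil2^{nR}\rceil$.
\end{definition}

Except at the boundary rate in Theorem \ref{thm:small}, we use only that $\frac1n\log M\to R$.

\subsection{Some useful properties of the divergences}
By Jensen's inequality, $T_\alpha$ and $D_\alpha$ are non-negative. For fixed $\alpha$, one tends to zero exactly when the other does. If $q>0$ and $\beta>1$, then keeping only the term of $Q_\beta=\sum_x q(x)(p(x)/q(x))^\beta$ with the largest ratio gives
\begin{align}
\label{eq:oneterm}
D_\infty(p\parallel q)\le\frac1\beta\log\frac{Q_\beta(p\parallel q)}{\min_x q(x)}.
\end{align}

\section{Conditional R\'enyi entropy}
\label{sec:entropy}

For $\alpha\in(1,\infty)$, the conditional R\'enyi entropy used in \cite{Hayashi,KMYMA} is
\begin{align*}
\tH_\alpha(X|Z)=\frac1{1-\alpha}\log\sum_z p(z)\sum_x p(x|z)^\alpha
=\frac1{1-\alpha}\log\E\big[p(X|Z)^{\alpha-1}\big].
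\end{align*}
For sources that are not i.i.d., we need its version relative to a reference pmf $q(z)>0$:
\begin{align*}
\tH_\alpha(p|q)=\frac1{1-\alpha}\log\sum_{x,z}p(x,z)\left(\frac{p(x,z)}{q(z)}\right)^{\alpha-1},
\qquad
\tH_\infty(p|q)=-\log\max_{x,z}\frac{p(x,z)}{q(z)}.
\end{align*}
The choice $q=p_Z$ recovers $\tH_\alpha(X|Z)$ and defines $\tH_\infty(X|Z)$.

\begin{lemma}
\label{lem:entropy}
For $\alpha\in(1,\infty]$, the following hold.
\begin{enumerate}
\item If $(X^n,Z^n)$ is i.i.d., then $\tH_\alpha(X^n|Z^n)=n\tH_\alpha(X|Z)$.
\item $\tH_\alpha(p|q)\ge\tH_\infty(p|q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, the sum or maximum factors over the coordinates. For the second, bound each ratio by the largest one.
\end{proof}

\section{Statistics of random binning}
\label{sec:osrb}

\subsection{Statistics of random binning for i.i.d.\ sources}
Throughout this subsection, $(X^n,Z^n)$ is i.i.d.\ according to $p(x,z)$, and $\mathcal X^n$ is binned at rate $R$.

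\begin{theorem}[{\cite[Theorem 1]{KMYMA}}]
\label{thm:main}
For every real $\alpha>1$, as $n\to\infty$,
\begin{align*}
\E_\B\Big[T_\alpha\big(P(b,z^n)\parallel p^U(b)\,p(z^n)\big)\Big]\longrightarrow
\begin{cases}
0,&R<\tH_\alpha(X|Z),\\
\infty,&R>\tH_\alpha(X|Z).
\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
Start with a single pair $(X,Z)$ and $M$ bins. Put
\begin{align*}
L=\sum_x Mp(x|Z)\,\one\{\B(x)=1\},\qquad W=Mp(X|Z),\qquad \rho=\E[W^{\alpha-1}],
\end{align*}
and let $L'$ be the sum $L$ with the term $x=X$ omitted. By the symmetry of the bins,
\begin{align}
\label{eq:moment}
(\alpha-1)\,\E_\B\Big[T_\alpha\big(P(b,z)\parallel p^U(b)\,p(z)\big)\Big]=\E[L^\alpha]-1.
\end{align}
Conditioning on the event $\B(x)=1$, which has probability $1/M$, sets the term of $x$ to $Mp(x|Z)$ and does not change the joint law of the other terms. Hence, for any function $\psi$,
\begin{align}
\label{eq:bias}
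\E[L\,\psi(L)]=\sum_{x,z}p(x,z)\,\E\big[\psi(L)\,\big|\,Z=z,\ \B(x)=1\big]=\E[\psi(L'+W)].
\end{align}
Taking $\psi(t)=t^{\alpha-1}$ and using $0\le L'\le L$, we obtain
\begin{align}
\label{eq:sandwich}
\rho\le\E[L^\alpha]\le\E[(L+W)^{\alpha-1}].
\end{align}

Let $\theta=1-1/\alpha\in(0,1)$, so that $\alpha\theta=\alpha-1$. The concave function $t^\theta$ is subadditive and lies below its tangent at $t=1$. Thus
\begin{align}
\label{eq:tangent}
(L+W)^\theta\le L^\theta+W^\theta\le\theta L+\frac1\alpha+W^\theta.
\end{align}
By \eqref{eq:sandwich}, \eqref{eq:tangent} and the triangle inequality,
\begin{align}
\label{eq:absorb}
\|L\|_\alpha\le\big\|(L+W)^\theta\big\|_\alpha\le\theta\|L\|_\alpha+\frac1\alpha+\rho^{1/\alpha}.
\end{align}
Since $L\le M$, we may subtract $\theta\|L\|_\alpha$ to get $\|L\|_\alpha\le1+\alpha\rho^{1/\alpha}$. Altogether,
\begin{align}
\label{eq:oneshot}
\rho\le\E[L^\alpha]\le\big(1+\alpha\rho^{1/\alpha}\big)^\alpha.
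\end{align}

For the source $(X^n,Z^n)$, independence of the coordinates gives $\rho=\big(M2^{-n\tH_\alpha(X|Z)}\big)^{\alpha-1}$. This tends to $0$ if $R<\tH_\alpha(X|Z)$ and to $\infty$ if $R>\tH_\alpha(X|Z)$. Both claims follow from \eqref{eq:moment}, \eqref{eq:oneshot} and $T_\alpha\ge0$.
\end{proof}

\begin{remark}
The proof applies unchanged to countable alphabets, since $L$ and $W$ are bounded by $M$ and all the terms summed are non-negative. It also shows that the decay and the growth are exponential in $n$.
\end{remark}

\begin{remark}
For $\alpha>1$ we have $D\le D_\alpha\le T_\alpha\log e$, and $\tH_\alpha(X|Z)\to H(X|Z)$ as $\alpha\downarrow1$. So the expected KL divergence vanishes whenever $R<H(X|Z)$.
\end{remark}

The rest of the paper derives the companion results of \cite{KMYMA} from \eqref{eq:bias} and \eqref{eq:oneshot}. None of it is needed for Theorem \ref{thm:main}.

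\begin{theorem}[{\cite[Theorem 2]{KMYMA}}]
\label{thm:small}
Let $\alpha\in(0,1)$ and $R>0$. Then $\E_\B\big[T_\alpha\big(P(b,z^n)\parallel p^U(b)\,p(z^n)\big)\big]\to0$ if and only if $R<H(X|Z)$.
\end{theorem}

Appendix \ref{app:small} gives the proof, including the boundary case $R=H(X|Z)$. We exclude $R=0$ because there is then only one bin and the divergence is identically zero.

\begin{theorem}[{\cite[Theorem 3]{KMYMA}}]
\label{thm:infty}
If $R<\tH_\infty(X|Z)$, then $\E_\B\big[D_\infty\big(P(b,z^n)\parallel p^U(b)\,p(z^n)\big)\big]\to0$.
\end{theorem}

\begin{proof}
We let the order grow with $n$, as in \cite[Proposition 3.8]{PBlinear}. The number $w=M2^{-n\tH_\infty(X|Z)}$ is exponentially small. At any order $\beta>1$, Lemma \ref{lem:entropy} gives $\rho\le w^{\beta-1}$. By \eqref{eq:oneterm}, Jensen's inequality and \eqref{eq:oneshot},
\begin{align}
\label{eq:infty}
\E_\B[D_\infty]\le\frac1\beta\log\frac{M}{\min_{z^n}p(z^n)}+\log\big(1+\beta w^{1-1/\beta}\big).
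\end{align}
The first logarithm is $O(n)$, so both terms vanish for $\beta=n^2$.
\end{proof}

\subsection{Statistics of random binning for typical sequences}
From now on, $q(z^n)=\prod_{i=1}^np(z_i)$. We abbreviate
\begin{align*}
\Delta_{\alpha,n}=\E_\B\Big[T_\alpha\big(P(b,z^n)\parallel p^U(b)\,q(z^n)\big)\Big],
\end{align*}
with $D_\infty$ in place of $T_\alpha$ when $\alpha=\infty$. The following lemma reduces each remaining OSRB theorem to the computation of an entropy.

\begin{lemma}
\label{lem:general}
Let $\alpha\in(1,\infty]$. Suppose that the source has pmf $p_n(x^n,z^n)$, with $p_n(z^n)\le\kappa_nq(z^n)$ for all $z^n$ and $\kappa_n\to1$.
\begin{enumerate}
\item If $R<\liminf_n\frac1n\tH_\alpha(p_n|q)$, then $\Delta_{\alpha,n}\to0$.
\item If $\alpha<\infty$ and $R>\limsup_n\frac1n\tH_\alpha(p_n|q)$, then $\Delta_{\alpha,n}\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $\alpha<\infty$, and write $z$ for $z^n$. For each $z$ with $p_n(z)>0$, apply \eqref{eq:oneshot} to the source $p_n(\cdot|z)$ with constant side information. Calling the resulting quantities $L_z$ and $\rho_z$, we have
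\begin{align*}
\rho_z^{1/\alpha}\le\|L_z\|_\alpha\le1+\alpha\rho_z^{1/\alpha}.
\end{align*}
Multiply by $p_n(z)/q(z)\le\kappa_n$ and take the $\alpha$-norm over $z\sim q$. The triangle inequality gives
\begin{align}
\label{eq:general}
\bar\rho\le1+(\alpha-1)\Delta_{\alpha,n}\le\big(\kappa_n+\alpha\bar\rho^{1/\alpha}\big)^\alpha,
\qquad \bar\rho=\big(M2^{-\tH_\alpha(p_n|q)}\big)^{\alpha-1}.
\end{align}
This proves both claims for finite $\alpha$. For $\alpha=\infty$, use \eqref{eq:general} at order $\beta=n^2$ in the proof of Theorem \ref{thm:infty}. It gives \eqref{eq:infty} with $w=M2^{-\tH_\infty(p_n|q)}$ and with last term $\log(\kappa_n+\beta w^{1-1/\beta})$, which again vanishes.
\end{proof}

Let $\mathcal T^n_\epsilon(p_X)$ be the set of sequences in which the frequency of each letter $x$ differs from $p(x)$ by less than $\epsilon$. Let $\tilde p(x^n)$ be the i.i.d.\ pmf conditioned on this set. The proofs in \cite{KMYMA} send $\epsilon$ to zero after $n\to\infty$, and we make this quantifier explicit. Below, ``sufficiently small'' may depend on $R$, $\alpha$ and the single-letter distributions, but not on $n$.

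\begin{theorem}[{\cite[Theorems 4 and 5]{KMYMA}}]
\label{thm:typical}
Let $\alpha\in(1,\infty]$ and $X^n\sim\tilde p$, and let $Z^n$ be the output of the memoryless channel $p(z|x)$. Put
\begin{align*}
R_\alpha=H(X)-\sum_xp(x)D_\alpha\big(p(z|x)\parallel p(z)\big).
\end{align*}
If $R<R_\alpha$, then $\Delta_{\alpha,n}\to0$ for all sufficiently small $\epsilon>0$. If $\alpha<\infty$ and $R>R_\alpha$, then $\Delta_{\alpha,n}\to\infty$ for all sufficiently small $\epsilon>0$.
\end{theorem}

\begin{proof}
Let $1/\kappa_n$ be the i.i.d.\ probability of $\mathcal T^n_\epsilon(p_X)$. Then $\kappa_n\to1$ and $p_n(z^n)\le\kappa_nq(z^n)$. Put $g(x)=-\log p(x)-D_\alpha\big(p(z|x)\parallel p(z)\big)$, whose mean under $p_X$ is $R_\alpha$. For finite $\alpha$, summing over $z^n$ gives
\begin{align*}
\tH_\alpha(p_n|q)=\frac1{1-\alpha}\log\sum_{x^n}\tilde p(x^n)\Big(\kappa_n2^{-\sum_ig(x_i)}\Big)^{\alpha-1}.
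\end{align*}
For $\alpha=\infty$, the entropy is the minimum of $\sum_ig(x_i)-\log\kappa_n$ over typical $x^n$. In both cases, typicality gives
\begin{align*}
\Big|\frac1n\tH_\alpha(p_n|q)-R_\alpha\Big|\le\epsilon\sum_x|g(x)|+\frac1n\log\kappa_n,
\end{align*}
and Lemma \ref{lem:general} applies.
\end{proof}

\subsection{Random binning with a stochastic encoder}
Fix $p(u,x,z)=p(u,x)p(z|x)$. Draw $U^n$ from the i.i.d.\ pmf conditioned on $\mathcal T_\epsilon^n(p_U)$. Given $U^n=u^n$, draw $X^n$ from $\prod_ip(x_i|u_i)$, conditioned on the frequency of each pair $(u,x)$ differing from $p(u,x)$ by less than $2\epsilon$. Call the joint pmf $\tilde p(u^n,x^n)$. The channel $p(z|x)$ produces $Z^n$, and the binned sequence is now $U^n$.

\begin{theorem}[{\cite[Theorem 6 and the remarks after it]{KMYMA}}]
\label{thm:stochastic}
Let $\alpha\in(1,\infty]$ and $\gamma=\alpha/(\alpha-1)$, with $\gamma=1$ for $\alpha=\infty$. Define
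\begin{align*}
R'_\alpha=\max_{t_{Z|UX}}\Big[D\big(t_{Z|U}\parallel p_Z\,\big|\,p_U\big)-\gamma D\big(t_{Z|UX}\parallel p_{Z|X}\,\big|\,p_{UX}\big)\Big],
\end{align*}
where $t(z|u)=\sum_xp(x|u)t(z|u,x)$. If $R<H(U)-R'_\alpha$, then $\Delta_{\alpha,n}\to0$ for all sufficiently small $\epsilon>0$. If $\alpha<\infty$ and $R>H(U)-R'_\alpha$, then $\Delta_{\alpha,n}\to\infty$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Fix a typical $u^n$. Under $\prod_ip(x_i|u_i)$, the frequency of $(u,x)$ has mean within $\epsilon$ of $p(u,x)$ and variance at most $1/(4n)$. By Chebyshev's inequality, both conditioning events have probability tending to one, uniformly in typical $u^n$. Hence, for some $\kappa_n\to1$,
\begin{align}
\label{eq:domination}
\prod_ip(u_i,x_i)\le\tilde p(u^n,x^n)\le\kappa_n\prod_ip(u_i,x_i)
\end{align}
on the support of $\tilde p$. The pmf $p_n$ of $(U^n,Z^n)$ therefore satisfies the hypothesis of Lemma \ref{lem:general}. Lemma \ref{lem:types} in Appendix \ref{app:types} evaluates its entropy and gives both claims.
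\end{proof}

\section{Applications}
\label{sec:app}

Consider a memoryless wiretap channel $p_{YZ|X}$, where the legitimate receiver observes $Y^n$ and the eavesdropper observes $Z^n$. We use the two-index binning of \cite{YAG,KMYMA} and keep the good bins as messages.

\begin{theorem}[{\cite[Theorems 7--9]{KMYMA}}]
\label{thm:wiretap}
Let $\alpha\in(1,\infty]$ and fix $p(u,x)$. Suppose that
\begin{align*}
R<I(U;Y)-R'_\alpha\qquad\text{or}\qquad R<I(X;Y)-\sum_xp(x)D_\alpha\big(p(z|x)\parallel p(z)\big).
\end{align*}
Then there are codes with randomized encoding, at least $2^{nR}$ equiprobable messages and vanishing error probability, such that $D_\alpha\big(p(m,z^n)\parallel p^U(m)\,q(z^n)\big)\to0$. For finite $\alpha$, the same holds with $T_\alpha$.
\end{theorem}

\begin{proof}
We treat the first condition. For the second, take $U=X$ and use Theorem \ref{thm:typical} in place of Theorem \ref{thm:stochastic}.

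Choose $R_1>R$ and $R_2>H(U|Y)$ with $R_1+R_2<H(U)-R'_\alpha$, and take $\epsilon$ small. Bin $U^n$ into pairs $b=(m,f)$ of rates $R_1$ and $R_2$, with $M$ pairs in total. The Slepian--Wolf theorem for random binning \cite{Cover} says that, for an i.i.d.\ source and $R_2>H(U|Y)$, the sequence $U^n$ can be decoded from $(f,Y^n)$ with vanishing expected error. By \eqref{eq:domination}, this remains true under $\tilde p$.

Let $\ell_b=MP(b)$ and $d_b=D_\alpha\big(P(z^n|b)\parallel q(z^n)\big)$, and let $e_b$ be the error probability given bin $b$. If $P(b)=0$, set $d_b=0$ and $e_b=1$. Draw $b$ uniformly and independently of $\B$. Then $\E[\ell_b]=1$ and $\E[\ell_be_b]\to0$. We claim that $\ell_b\to1$ and $d_b\to0$ in probability.
\begin{itemize}
\item For finite $\alpha$, Theorem \ref{thm:stochastic} gives $\E[\ell_b^\alpha2^{(\alpha-1)d_b}]\to1$. Equivalently,
\begin{align*}
\E\big[\ell_b^\alpha-1-\alpha(\ell_b-1)\big]+\E\big[\ell_b^\alpha\big(2^{(\alpha-1)d_b}-1\big)\big]\to0.
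\end{align*}
Both integrands are non-negative. By strict convexity the first forces $\ell_b\to1$, and the second then forces $d_b\to0$.
\item For $\alpha=\infty$, it gives $\max_b\ell_b2^{d_b}\to1$ in probability. Since $d_b\ge0$ and the $\ell_b$ average to one for every binning, we get $\ell_b\to1$ and then $d_b\to0$.
\end{itemize}
It follows that $e_b\to0$ in probability as well. So, for some $\eta_n\to0$ and all large $n$, there are a binning and a value $f$ such that at least half of the indices $m$ satisfy $d_{(m,f)},e_{(m,f)}\le\eta_n$. Use these indices as messages; for large $n$ there are at least $2^{nR}$ of them. To send $m$, draw $(u^n,x^n)$ from $\tilde p$ conditioned on the bin $(m,f)$, and transmit $x^n$. The error probability and $D_\alpha\big(p(m,z^n)\parallel p^U(m)\,q(z^n)\big)$ are then both at most $\eta_n$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For every real $\alpha>1$, the Tsallis divergence threshold of random binning follows from the two-sided bound \eqref{eq:oneshot}, which needs one conditioning and one use of the triangle inequality. The bound holds for an arbitrary discrete source and is explicit in the order. For this reason, the typical-sequence and order-infinity theorems require no new moment calculation for the binning.

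\begin{thebibliography}{99}

\bibitem{YAG}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~11, 2014.

\bibitem{KMYMA}
M.~Kavian, M.~M. Mojahedian, M.~H. Yassaee, M.~Mirmohseni, and M.~R. Aref, ``Output statistics of random binning: Tsallis divergence and its applications,'' arXiv:2304.12606.

\bibitem{Hayashi}
M.~Hayashi, ``Exponential decreasing rate of leaked information in universal random privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~6, 2011.

\bibitem{HT}
M.~Hayashi and V.~Y.~F. Tan, ``Equivocations, exponents and second-order coding rates under various R\'enyi information measures,'' arXiv:1504.02536.

\bibitem{PB}
M.~Pathegama and A.~Barg, ``R\'enyi divergence-based uniformity guarantees for $k$-universal hash functions,'' arXiv:2410.16459.

\bibitem{LQZ}
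S.-B. Li, H.~Qiu, and X.~Zhang, ``Reliability functions of quantum soft covering and privacy amplification via a mixed-order R\'enyi divergence,'' arXiv:2607.27015.

\bibitem{Rosenthal}
H.~P. Rosenthal, ``On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables,'' \emph{Israel J. Math.}, vol.~8, pp.~273--303, 1970.

\bibitem{BBLM}
S.~Boucheron, O.~Bousquet, G.~Lugosi, and P.~Massart, ``Moment inequalities for functions of independent random variables,'' \emph{Ann. Probab.}, vol.~33, no.~2, 2005.

\bibitem{Schechtman}
G.~Schechtman, ``Extremal configurations for moments of sums of independent positive random variables,'' preprint, 2007.

\bibitem{Tropp}
J.~A. Tropp, ``Universality laws for random matrices via exchangeable counterparts,'' arXiv:2603.05803, Appendix B.

\bibitem{PBlinear}
M.~Pathegama and A.~Barg, ``R\'enyi divergence guarantees for hashing with linear codes,'' arXiv:2405.04406.

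\bibitem{Cover}
T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

\bibitem{YT}
L.~Yu and V.~Y.~F. Tan, ``R\'enyi resolvability and its applications to the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:small}}
\label{app:small}

Define $L,L',W$ as in the proof of Theorem \ref{thm:main}, for the source $(X^n,Z^n)$. The identities \eqref{eq:moment} and \eqref{eq:bias} still hold. Since $W>0$ almost surely, the value $\psi(0)$ plays no role, and we set it to zero.

\underline{Achievability.}
The function $t^{\alpha-1}$ is now convex and decreasing, and $\E[L'|X^n,Z^n]\le1$. Conditional Jensen's inequality gives
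\begin{align*}
1\ge\E[L^\alpha]=\E[(L'+W)^{\alpha-1}]\ge\E[(1+W)^{\alpha-1}],
\end{align*}
which is the bound used in \cite{KMYMA}. If $R<H(X|Z)$, then $W\to0$ in probability by the law of large numbers. The right side then tends to one by bounded convergence.

\underline{Converse.}
The function $\phi(t)=1-\alpha+\alpha t-t^\alpha$ is continuous on $[0,\infty)$, is positive except at $t=1$, and satisfies $\phi(t)/t\to\alpha$ as $t\to\infty$. So there is $c>0$, depending only on $\alpha$, with $\phi(t)\ge c\max\{1,t\}$ whenever $|t-1|\ge\frac12$. Since $\E[L]=1$,
\begin{align}
1-\E[L^\alpha]=\E[\phi(L)]
&\ge c\,\PP\big[L\le\tfrac12\big]+c\,\E\big[L\,\one\{L\ge\tfrac32\}\big]\nonumber\\
&=c\,\PP\big[L\le\tfrac12\big]+c\,\PP\big[L'+W\ge\tfrac32\big]\label{eq:c1}\\
&\ge c\,(1-1/M)\,\PP[W\ge1].\label{eq:c2}
\end{align}
Equality \eqref{eq:c1} is \eqref{eq:bias}. For \eqref{eq:c2}, suppose that $W\ge1$ and $\B(X^n)\ne1$. Then $L'=L$, so one of the two events in \eqref{eq:c1} occurs.

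If $R\ge H(X|Z)$, then
\begin{align*}
\log W\ge\sum_{i=1}^n\big(H(X|Z)+\log p(X_i|Z_i)\big).
\end{align*}
The right side is a centered i.i.d.\ sum. Either it vanishes almost surely, or it is non-negative with probability tending to $\frac12$ by the central limit theorem. Since $R>0$ gives $M\ge2$, the bound \eqref{eq:c2} stays away from zero. By \eqref{eq:moment}, so does the expected divergence. \hfill$\square$

\section{The entropy of the stochastic encoder}
\label{app:types}

The expression $R'_\alpha$ and its derivation by the method of types are due to Yu and Tan \cite{YT}. We include the calculation to keep the paper self-contained.

\begin{lemma}
\label{lem:types}
In the setting of Theorem \ref{thm:stochastic}, there are numbers $G_\epsilon$, tending to $G_0=H(U)-R'_\alpha$ as $\epsilon\downarrow0$, such that
\begin{align*}
G_\epsilon\le\liminf_n\frac1n\tH_\alpha(p_n|q)\le\limsup_n\frac1n\tH_\alpha(p_n|q)\le G_0.
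\end{align*}
\end{lemma}

\begin{proof}
All pmfs $t(u,x,z)$ below are supported within the support of $p(u,x,z)$. They form a compact set, on which the functions
\begin{align*}
h(t)&=H(t_{UZ})+\sum_zt(z)\log p(z)=H(t_U)-D\big(t_{Z|U}\parallel p_Z\,\big|\,t_U\big),\\
G(t)&=h(t)+\gamma D(t\parallel p)
\end{align*}
are continuous. Let $G_\epsilon$ be the minimum of $G$ subject to $\max_{u,x}|t(u,x)-p(u,x)|\le2\epsilon$. Then $G_0=H(U)-R'_\alpha$, and $G_\epsilon\to G_0$ by compactness.

Write $\doteq$ for equality up to factors polynomial in $n$, uniformly in the type. We use three standard facts \cite[Chapter 2]{CK}: there are polynomially many types, the class of a type $t$ has size $\doteq2^{nH(t)}$, and its i.i.d.\ probability under $p$ is $\doteq2^{-nD(t\parallel p)}$.

For a joint type $t$, let $A_t(u^n,z^n)$ be the sum of $\prod_ip(u_i,x_i,z_i)$ over those $x^n$ for which $(u^n,x^n,z^n)$ has type $t$. By permutation symmetry, $A_t$ is constant on the class of $t_{UZ}$, and it is zero elsewhere. Its total mass is $\doteq2^{-nD(t\parallel p)}$. Therefore, on that class,
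\begin{align*}
\frac{A_t(u^n,z^n)}{q(z^n)}\doteq2^{-n(h(t)+D(t\parallel p))},
\end{align*}
and, for finite $\alpha$,
\begin{align*}
\sum_{u^n,z^n}A_t(u^n,z^n)^\alpha q(z^n)^{1-\alpha}\doteq2^{-n(\alpha-1)G(t)}.
\end{align*}

Call a type admissible if it satisfies the two typicality conditions that define $\tilde p$. By \eqref{eq:domination}, we have $\max_tA_t\le p_n\le\kappa_n\sum_tA_t$, with $t$ ranging over the admissible types. As there are polynomially many, it follows for every $\alpha\in(1,\infty]$ that
\begin{align*}
\frac1n\tH_\alpha(p_n|q)=\min_{t\text{ admissible}}G(t)+o(1).
\end{align*}
Every admissible type has $G(t)\ge G_\epsilon$, which gives the lower bound. A minimizer defining $G_0$ is a limit of types with no larger support. These types are admissible for large $n$, which gives the upper bound.
\end{proof}

\end{document}
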